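# At Least Half or Nothing: The Min-Entropy Preserved by Compositional Leakage Orders

Claude

*Autonomous unpublished manuscript*

***Abstract*—Composition refinement guarantees that replacing one channel by another never lowers the min-entropy of a correlated secret. We determine what can be guaranteed by weaker orders. We consider all preorders on finite channels that contain composition refinement and are preserved by pre-processing and parallel composition. Each of them either preserves at least half of the min-entropy of every secret, or allows an almost unguessable secret to become almost certainly guessable. Our main theorem is that, for $2\le\alpha\le\infty$, such an order preserves a fraction $1-1/\alpha$ of min-entropy if and only if it respects one explicit conditional Rényi entropy of order $\alpha$ under all correlations. The resulting orders form a strict continuum from the less noisy order to Blackwell's order. It follows that every continuous, convex, non-affine vulnerability measure preserves at least half of min-entropy when it is imposed under all correlations. One half is optimal for Shannon entropy, for guessing entropy, and for gain functions with a bounded number of guesses.**

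***Index Terms*—Information leakage, Dalenius leakage, refinement, less noisy order, Rényi entropy.**

## I. Introduction

A recurring question in *quantitative information flow* is when a channel $C$ may safely be replaced by a channel $D$. The answer seems to depend heavily on the leakage measure. For example, a secret can have large Shannon entropy and still be easy to guess [2].

Bordenabe and Smith [1] approach the question through *Dalenius leakage*, the leakage of a secret $X$ that is merely correlated with the channel's input $Y$. They show that if we want the min-entropy of every such $X$ to be preserved exactly, then we must use *composition refinement*. Their argument starts from min-entropy and tolerates no loss. This leaves open what happens if we start from another measure, or adopt a more permissive order.

Consider two channels on a one-bit input:

$$C=\begin{pmatrix}1/4&3/4&0\\0&3/4&1/4\end{pmatrix},\qquad D=\begin{pmatrix}3/4&1/4\\1/4&3/4\end{pmatrix}.$$

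Channel $C$ erases the bit with probability $3/4$, and $D$ flips it with probability $1/4$. A uniform bit can be guessed with probability $5/8$ from $C$ and $3/4$ from $D$, so $D$ is not a refinement of $C$. Yet $D$ never has more Shannon leakage than $C$, under any correlation [8].

Suppose that a developer accepts the replacement on those grounds. She uses it many times, on correlated inputs and alongside other channels, and between uses she rewrites the system by ordinary refinements. How much can the errors accumulate?

We will see that a secret with 128 bits of min-entropy in the original system keeps at least 64 bits, however long the development runs. No fraction above one half can be guaranteed. And if the erasure probability of $C$ is raised by any amount, then no positive fraction can be guaranteed.

We call the guaranteed fraction the *retention* of an order. We characterize it for all *compositional orders*: the preorders on finite channels that contain composition refinement and are preserved by pre-processing and parallel composition. Our contributions are these:

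- We define orders $\sqsubseteq_\alpha$, for $2\le\alpha\le\infty$, by comparing the expectation of $2^{-H_\alpha}$ under all correlations. We prove that a compositional order has retention at least $1-1/\alpha$ *if and only if* it is contained in $\sqsubseteq_\alpha$. The order need not come from any measure, so Rényi entropy is forced by the guarantee alone (Sections III and V).
- We show that no retention lies strictly between $0$ and $1/2$. Every continuous, convex, non-affine measure, imposed under all correlations, has retention at least $1/2$ (Section IV).
- We show that every value in $[1/2,1]$ occurs, and we find the exact retention of the standard measures. For the order generated by one pair of rational channel matrices, retention is computable to any precision (Section VI).

Section II supplies background, Section VII covers earlier work, and Section VIII lists open questions.

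## II. Technical Background

### A. Channels and vulnerability

All sets of secrets and outputs are finite, and $\mathbb D\mathcal X$ is the set of distributions on $\mathcal X$. A *channel* is a row-stochastic matrix. A prior $\pi$ and a channel $P$ determine a *hyper-distribution* $[\pi,P]$, the distribution of the adversary's posterior. For $F:\mathbb D\mathcal X\to\mathbb R$ we write

$$F[\pi,P]=\sum_z p(z)\,F(p_{X|z}).$$

*Bayes vulnerability* is $V(p)=\max_x p_x$, and the remaining *min-entropy* is $H_\infty[\pi,P]=-\log_2V[\pi,P]$. A gain function $g$ gives the vulnerability $V_g(p)=\max_w\sum_xp_xg(w,x)$, where $w$ ranges over its *guesses* [3].

The *cascade* $BC$ is the matrix product. The *parallel composition* of channels with the same input is $(C\|E)_{y,(z,o)}=C_{yz}E_{yo}$.

### B. Refinement and correlations

Composition refinement $C\sqsubseteq_\circ D$ means that $D=CR$ for some channel $R$. We write $C\equiv D$ if it holds in both directions. Merging proportional columns or deleting zero columns yields an equivalent channel [4].

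Let $C$ have input set $\mathcal Y$, and let $J\in\mathbb D(\mathcal X\times\mathcal Y)$ be a correlation. Following [1], we factor $J_{xy}=\pi_xB_{xy}$ and put $F[J,C]=F[\pi,BC]$.

We use two known results. The first combines [1, Theorem 4.1] with Blackwell's theorem [4], [6]; see also [10].

*Theorem 2.1:* $C\sqsubseteq_\circ D$ if and only if $V[J,D]\le V[J,C]$ for all $\mathcal X$ and $J$.

Channel $C$ is *less noisy* than $D$ [7] if, under every correlation, its Shannon leakage about $X$ is at least that of $D$.

*Theorem 2.2 ([9, Theorem 1]):* $C$ is less noisy than $D$ if and only if $\chi^2(pC\,\|\,\psi C)\ge\chi^2(pD\,\|\,\psi D)$ for all $p,\psi\in\mathbb D\mathcal Y$, where $\chi^2(a\|b)=\sum_z a_z^2/b_z-1$.

## III. Compositional Orders

Stepwise development needs an order that is transitive and respected by contexts [5].

*Definition 3.1:* A *compositional order* is a transitive relation $\preceq$, relating channels with a common input set, such that

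- $C\sqsubseteq_\circ D$ implies $C\preceq D$, and
- $C\preceq D$ implies $BC\preceq BD$ and $C\|E\preceq D\|E$, for all channels $B$ and $E$ of suitable dimensions.

Its *retention* $\rho(\preceq)$ is the largest $r\in[0,1]$ such that

$$H_\infty[\pi,Q]\ge r\,H_\infty[\pi,P]\qquad\text{for all }P\preceq Q\text{ and all }\pi.$$

Since $\preceq$ is preserved by pre-processing, this guarantee covers correlated secrets too. Note that our contexts never feed the output of the replaced channel back into the system.

Leakage measures give many examples. We take continuity and convexity as their defining properties, as in [11].

*Definition 3.2:* A *measure* is a set $\mathcal F$ of continuous convex functions, each defined on some $\mathbb D\mathcal X$. It is *nontrivial* if some member is not affine. Its *Dalenius order* is

$$C\sqsubseteq_{\mathcal F}D\iff F[J,D]\le F[J,C]\ \text{ for all }F\in\mathcal F\text{ and all }J.$$

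Concave entropies are included by changing their sign.

*Lemma 3.1:* Every Dalenius order is compositional.

*Proof:* Transitivity is clear, and Jensen's inequality shows that the order contains $\sqsubseteq_\circ$. For cascades, $F[J,BC]=F[JB,C]$. For parallel composition, $F[J,C\|E]=\sum_op(o)F[J^o,C]$, where $J^o$ is $J$ conditioned on output $o$ of $E$. Neither $p(o)$ nor $J^o$ depends on $C$. ■

*Definition 3.3:* For $2\le\alpha<\infty$, let

$$W_\alpha(p)=\Big(\sum_xp_x^\alpha\Big)^{1/(\alpha-1)}=\|p\|_\alpha^{\alpha/(\alpha-1)},$$

and let $W_\infty=V$. The *Rényi order* $\sqsubseteq_\alpha$ is the Dalenius order of $W_\alpha$, taken over all $\mathcal X$.

Thus $W_\alpha=2^{-H_\alpha}$, where $H_\alpha$ is Rényi entropy. It is convex, being a norm raised to a power at least 1, and it depends continuously on $\alpha\in[2,\infty]$. By Theorem 2.1, $\sqsubseteq_\infty$ is composition refinement. We show in Section IV that $\sqsubseteq_2$ is the less noisy order.

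*Theorem 3.2 (Retention):* Let $\preceq$ be a compositional order and let $2\le\alpha\le\infty$.

1. $\rho(\preceq)\ge1-1/\alpha$ if and only if $\preceq$ is contained in $\sqsubseteq_\alpha$.
2. If $\preceq$ is not contained in $\sqsubseteq_2$, then for every $\epsilon>0$ there are $P\preceq Q$ and $\pi$ with $V[\pi,P]<\epsilon$ and $V[\pi,Q]>1-\epsilon$. In particular, $\rho(\preceq)=0$.
3. $\rho(\sqsubseteq_\alpha)=1-1/\alpha$.

So the possible retentions are exactly $\{0\}\cup[1/2,1]$, and the orders $\sqsubseteq_\alpha$ shrink strictly as $\alpha$ grows.

The soundness direction of part 1 is short.

*Proof of part 1, "if":* Put $q=\alpha/(\alpha-1)$, with $q=1$ for $\alpha=\infty$. For finite $\alpha$ we have $V(p)^\alpha\le\sum_xp_x^\alpha\le V(p)^{\alpha-1}$, so in all cases $V^q\le W_\alpha\le V$. If $P\sqsubseteq_\alpha Q$, then

$$\begin{array}{lll}&V[\pi,Q]^q&\\ \le&W_\alpha[\pi,Q]&\text{(Jensen, and }V^q\le W_\alpha)\\ \le&W_\alpha[\pi,P]&(P\sqsubseteq_\alpha Q)\\ \le&V[\pi,P].&(W_\alpha\le V)\end{array}$$

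Now take logarithms. ■

The next three sections prove the rest.

## IV. From Guarantees to Measures

Fix a compositional order $\preceq$. Call $F:\mathbb D\mathcal X\to\mathbb R$ *monotone* if $F[\pi,Q]\le F[\pi,P]$ for all $P\preceq Q$ with input set $\mathcal X$ and all $\pi$. Then $\preceq$ is contained in $\sqsubseteq_{\mathcal F}$ exactly when every member of $\mathcal F$ is monotone.

Affine functions are monotone. Since $F[\pi,P]$ involves finitely many values of $F$, monotonicity is preserved by nonnegative combinations, by integrals against positive measures, and by pointwise limits, including limits along an ultrafilter.

It is also preserved by *affine substitution*. An affine map $a:\mathbb D\mathcal Y\to\mathbb D\mathcal X$ has the form $p\mapsto pK$ for a channel $K$, and $(F\circ a)[\psi,P]=F[J,P]$ with $J_{xy}=\psi_yK_{yx}$.

### A. A sandwich lemma

We first show that a replacement may be made inside a visible branch. Here $[M\mid E]$ denotes two matrices placed side by side.

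*Lemma 4.1:* Suppose that $\Lambda$ is diagonal and $B=[\Lambda\mid E]$ is a channel. If $P\preceq Q$, then $[\Lambda P\mid E]\preceq[\Lambda Q\mid E]$.

*Proof:* View $B$ as a channel from $\mathcal X$ to $\mathcal X\sqcup\mathcal O$, where $\mathcal O$ indexes the columns of $E$. Define deterministic channels $T$ and $U$ on $\mathcal X\sqcup\mathcal O$. Channel $T$ fixes $\mathcal X$ and sends $\mathcal O$ to some $x_0\in\mathcal X$. Channel $U$ fixes $\mathcal O$ and sends $\mathcal X$ to a new symbol $*$.

Column $(z,*)$ of $B(TP\|U)$ is column $z$ of $\Lambda P$, and column $(z,o)$ is $P_{x_0z}$ times column $o$ of $E$. Hence

$$[\Lambda P\mid E]\equiv B(TP\|U)\preceq B(TQ\|U)\equiv[\Lambda Q\mid E].\qquad■$$

The next lemma turns a guarantee into a monotone function. *Symmetric* means invariant under permutations of $\mathcal X$.

*Lemma 4.2 (Sandwich):* Let $\varphi$ and $\theta$ be continuous and symmetric on $\mathbb D\mathcal X$. Suppose that $\varphi[\pi,Q]\le\theta[\pi,P]$ for all $P\preceq Q$ and all $\pi$. Then for every $\delta>0$ there is a continuous, convex, symmetric, monotone $F$ with $\varphi-\delta\le F\le\theta+\delta$.

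*Proof:* We work with finitely supported real weightings $\mu$ of $\mathbb D\mathcal X$, and write $F(\mu)=\sum_p\mu(p)F(p)$ and $b(\mu)=\sum_p\mu(p)\,p$. If $\mu\ge0$ and every entry of $b(\mu)$ is positive, define the channel

$$(P_\mu)_{xp}=\mu(p)\,p_x/b(\mu)_x.$$

Under the prior proportional to $b(\mu)$, its hyper-distribution is proportional to $\mu$. Conversely, $P_{[\pi,P]}\equiv P$ whenever $\pi$ has full support.

For two such weightings, write $\mu\preceq\nu$ if $b(\mu)=b(\nu)$ and $P_\mu\preceq P_\nu$. This relation is transitive, is invariant under positive scaling, and implies $\varphi(\nu)\le\theta(\mu)$. Moreover,

$$\mu\preceq\nu\ \text{ and }\ \kappa\ge0\quad\Longrightarrow\quad\mu+\kappa\preceq\nu+\kappa.\tag{1}$$

This is Lemma 4.1 with $\Lambda_{xx}=b(\mu)_x/b(\mu+\kappa)_x$ and $E_{xp}=\kappa(p)p_x/b(\mu+\kappa)_x$. It follows that $\Gamma=\{\mu-\nu:\mu\preceq\nu\}$ is a convex cone containing $0$.

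Taking $P=Q$ with a single output shows that $\varphi\le\theta$. So the functional

$$S(\sigma)=\theta(\sigma^+)-\varphi(\sigma^-)=\sum_p\max\{\sigma(p)\theta(p),\,\sigma(p)\varphi(p)\}$$

is sublinear. We claim that $S\ge0$ on $\Gamma$. Let $\sigma=\mu-\nu$ with $\mu\preceq\nu$, and let $\kappa=\min(\mu,\nu)$, so that $\sigma^++\kappa\preceq\sigma^-+\kappa$. Using (1) to convert one copy of $\sigma^+$ at a time gives $n\sigma^++\kappa\preceq n\sigma^-+\kappa$. Hence $nS(\sigma)\ge\varphi(\kappa)-\theta(\kappa)$ for every $n$, which proves the claim.

Now $S'(\sigma)=\inf_{\sigma'\in\Gamma}S(\sigma+\sigma')$ is at least $-S(-\sigma)$, so it is finite and sublinear. The Hahn–Banach theorem gives a linear functional below $S'$, which we identify with a function $F_0$ on $\mathbb D\mathcal X$. From $S'\le S$ we get $\varphi\le F_0\le\theta$. From $S'(\nu-\mu)\le0$ we get $F_0(\nu)\le F_0(\mu)$ whenever $\mu\preceq\nu$.

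Thus $F_0$ satisfies the monotonicity inequality for all full-support priors. Applying this to the merging of two outputs shows that $F_0$ is convex, and hence continuous, on the relative interior of $\mathbb D\mathcal X$.

Let $u$ be uniform and put $F_1(p)=F_0((1-\tau)p+\tau u)$. This function is continuous and convex. It is monotone, because the substitution produces only full-support priors. For small $\tau>0$ it lies between $\varphi-\delta$ and $\theta+\delta$, by uniform continuity. Finally, average $F_1$ over all permutations of $\mathcal X$. ■

### B. The gap below one half

*Lemma 4.3:* If some continuous convex monotone function is not affine, then $W_2$ is monotone on every $\mathbb D\mathcal X$.

*Proof:* Restrict the function to a segment on which it is not affine, obtaining $\varphi:[0,1]\to\mathbb R$. Its distributional second derivative is a nonzero positive measure on $(0,1)$. So there is a smooth $\zeta\ge0$, compactly supported in $(0,1)$, with $c=\int\zeta''\varphi>0$. For small $h>0$, affine substitution shows that

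$$p\mapsto h^{-2}\int\zeta(t)\big(\varphi(t+hp_x)+\varphi(t-hp_x)-2\varphi(t)\big)\,dt$$

is monotone. Moving the second difference onto $\zeta$ and letting $h\to0$ gives $c\,p_x^2$. Now sum over $x$. ■

*Proof of Theorem 3.2, part 2:* It suffices to make $V[\pi,Q]-V[\pi,P]$ exceed $1-\epsilon$. Suppose that this is impossible. Apply Lemma 4.2 with $\varphi=V-(1-\epsilon)$, $\theta=V$, $\delta=\epsilon/4$ and $|\mathcal X|>2/\epsilon$. By Lemma 4.3 the resulting $F$ is affine, and being symmetric it is constant. But $F\ge3\epsilon/4$ at a point distribution, and $F<3\epsilon/4$ at the uniform distribution. ■

*Corollary 4.4:* The order $\sqsubseteq_2$ is the less noisy order. It contains the Dalenius order of every nontrivial measure, so each such order has retention at least $1/2$.

*Proof:* The containment follows from Lemma 4.3, and the retention bound from soundness. In particular $\sqsubseteq_2$ contains the less noisy order, which is the Dalenius order of Shannon entropy.

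Conversely, suppose that $C\sqsubseteq_2D$. Given $p$ and a full-support $\psi$, let $X$ be a uniform bit and let $B$ have rows $\psi\pm\epsilon(p-\psi)$, for a small $\epsilon>0$. Then

$$W_2[J,C]=\tfrac12\big(1+\epsilon^2\chi^2(pC\,\|\,\psi C)\big).$$

This gives the inequality of Theorem 2.2 for full-support $\psi$. Taking limits extends it to all $\psi$. ■

So a Shannon comparison, made under all correlations, does control guessing: it implies $V[J,D]\le\sqrt{V[J,C]}$.

## V. Completeness of the Rényi Orders

We now show that a min-entropy guarantee forces $W_\alpha$ to be monotone.

*Theorem 5.1:* Let $2<\alpha<\infty$, let $1-1/\alpha<r\le1$, and let $K\ge1$. Suppose that $\preceq$ is compositional and that $V[\pi,Q]\le K\,V[\pi,P]^r$ for all $P\preceq Q$ and all $\pi$. Then $\preceq$ is contained in $\sqsubseteq_\alpha$.

Lemma 4.2 supplies a monotone function about which we know only upper and lower bounds. We will evaluate it on distributions whose probabilities are the points of a power-law Poisson process. Such a process combines scaled copies of itself according to the $\ell_\alpha$ norm of the scale factors. Its total mass is infinite, however, so we must find a scale at which truncating it is harmless.

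*Proof:* Fix a nonprincipal ultrafilter on the positive integers. Limits in $N$ and $L$ are taken along it. Put $\beta=1/(\alpha-1)<1$.

*Step 1: A function on multisets.* Fix an integer $L\ge2$. Since $(Lv)^r\le1+Lv$, we have $L^rV[\pi,Q]/K\le1+L\,V[\pi,P]$ whenever $P\preceq Q$. Apply Lemma 4.2 with $\delta=1/2$ and add $1/2$ to the result. For each $N$ this gives a convex, symmetric, monotone $G_N$ on $\mathbb D\{1,\dots,N\}$ with

$$L^rV/K\le G_N\le2+LV.$$

Let $w$ be a finite multiset of positive reals, with sum $|w|$. If $|w|<1$, let $w^{(N)}$ be the distribution that lists $w$ and spreads $1-|w|$ evenly over the remaining positions, and put $G(w)=\lim_NG_N(w^{(N)})$. If $|w|\ge1$, put $G(w)=L+2$.

Then $0\le G\le L+2$. On positive tuples of a fixed length with sum below 1, the function $G$ is convex, so it is measurable. It has three further properties:

- (a) If $w$ has an element at least $t$, where $t\le1$, then $G(w)\ge L^rt/K$.
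- (b) $G(w)\le G(w\sqcup v)$.
- (c) If $|w|+|v|<1/2$ and all elements of $v$ are at most $\epsilon$, where $\epsilon>0$, then $G(w\sqcup v)\le\frac12G(2w)+1+L\epsilon$.

Here $2w$ doubles each element of $w$. Property (a) is immediate. Property (b) is trivial if $|w|+|v|\ge1$, and otherwise holds because $w^{(N)}$ is an average of permutations of $(w\sqcup v)^{(N)}$.

For (c), consider $p=2(w\sqcup v)^{(N)}-(2w)^{(N)}$. Its entries sum to 1 and vanish at the positions of $w$. For large $N$, all its other entries lie in $[0,2\epsilon]$; at the evenly filled positions this uses $2(1-|w|-|v|)>1-2|w|$. So $p$ is a distribution with $G_N(p)\le2+2L\epsilon$, and (c) follows by convexity.

*Step 2: Poisson averages.* Let $\Xi_\lambda$ be the Poisson process on $(0,\infty)$ whose expected number of points in $[t,\infty)$ is $\lambda t^{-\alpha}$. Multiplying its points by $c$ multiplies $\lambda$ by $c^\alpha$, and superposing independent processes adds their parameters. Let $\Xi_\lambda^\epsilon$ consist of its finitely many points in $[\epsilon,\infty)$, and put

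$$\Phi(\lambda,\epsilon)=\mathbb E\,G(\Xi_\lambda^\epsilon).$$

By (b), $\Phi$ is nondecreasing in $\lambda$ and nonincreasing in $\epsilon$.

The sum $|\Xi_\lambda^\epsilon|$ has mean $\frac{\alpha}{\alpha-1}\lambda\epsilon^{1-\alpha}$ and variance $\frac{\alpha}{\alpha-2}\lambda\epsilon^{2-\alpha}$. If $\lambda\le\epsilon^{\alpha-1}/8$, then the mean is at most $1/4$, and Chebyshev's inequality gives

$$\Pr\big(|\Xi_\lambda^\epsilon|\ge\tfrac12\big)\le\frac{2\alpha}{\alpha-2}\,\epsilon.\tag{2}$$

Suppose in addition that $1/L\le\epsilon\le\epsilon'$. Outside the event in (2), apply (c) with $v$ consisting of the points below $\epsilon'$. On that event, use $G\le L+2$. We obtain

$$\Phi(\lambda,\epsilon)\le\tfrac12\Phi(2^\alpha\lambda,2\epsilon')+O(L\epsilon'),\tag{3}$$

where the implied constant depends only on $\alpha$.

*Step 3: Choosing the scale.* Let $M(\epsilon)=\Phi(\epsilon^{\alpha-1}/8,\epsilon)$. When $\epsilon=1/L$, the process has a point at least $L^{-(1-1/\alpha)}$ with probability $1-e^{-1/8}$. By (a),

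$$M(1/L)\ge c\,L^{r-(1-1/\alpha)},\qquad c=(1-e^{-1/8})/K.$$

Fix $\gamma\in(0,1)$ so close to 1 that $\eta=r-(1-1/\alpha)-(1-\gamma)$ is positive. Choose $\epsilon_L\ge1/L$ at which $M(\epsilon)\epsilon^{-\gamma}$ is at least half of its supremum over $\epsilon\ge1/L$, and put $M_L=M(\epsilon_L)$. Then

$$L+2\ \ge\ M_L\ \ge\ \tfrac c2L^{1+\eta}\epsilon_L^\gamma.$$

Hence $\epsilon_L\to0$ as $L\to\infty$. This bound and the choice of $\epsilon_L$ give

$$L\epsilon_L/M_L\to0,\qquad M(A\epsilon_L)\le2A^\gamma M_L\quad\text{for }A\ge1.\tag{4}$$

For $s>0$ and $A\ge A_s:=\max(1,s^\beta)$, define

$$f_L(s,A)=\Phi(s\epsilon_L^{\alpha-1}/8,\;A\epsilon_L)/M_L.$$

Since $s\le A^{\alpha-1}$, this is at most $2A^\gamma$ by (4). Put $f(s,A)=\lim_Lf_L(s,A)$. This is nonincreasing in $A$, so we may also put $f(s)=\lim_{A\to\infty}f(s,A)$. The function $f$ is nondecreasing, and

$$0\le f(s)\le2\max(1,s^{\beta\gamma}).\tag{5}$$

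Apply (3) with $\epsilon=A\epsilon_L$ and $\epsilon'=A'\epsilon_L$, and divide by $M_L$. The error vanishes in the limit over $L$, by (4). Letting $A'\to\infty$ then gives

$$f(s)\le f(s,A)\le\tfrac12f(2^\alpha s).$$

Since $f(1,1)=1$, we get $f(2^{j\alpha})\ge2^j$ for all $j\ge1$. So $f$ is unbounded.

*Step 4: Monotonicity.* Let $a_1,\dots,a_k:\mathbb D\mathcal X\to(0,\infty)$ be affine, and let $n(p)=\sum_ia_i(p)^\alpha$. We claim that $p\mapsto f(n(p))$ is monotone.

Choose $s,\tau>0$ so that $b_i=s^{-1/\alpha}a_i$ takes values in $[\tau,1]$ for every $i$. Then $n(p)\le ks$. Fix $A$ with $\tau A\ge A_{ks}$, and put $\epsilon=A\epsilon_L$. Let $Z_1,\dots,Z_k$ be independent copies of $\Xi_\lambda$ with $\lambda=s\epsilon_L^{\alpha-1}/8$, and define

$$w(p)=\bigsqcup_ib_i(p)\,Z_i^\epsilon.$$

The event $\mathcal E=\{\sum_i|Z_i^\epsilon|<1\}$ does not depend on $p$. For each outcome in $\mathcal E$, the map $p\mapsto w(p)^{(N)}$ is affine, so $p\mapsto G(w(p))$ is monotone. Therefore

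$$F_L(p)=\mathbb E\big[\mathbf 1_{\mathcal E}\,G(w(p))\big]/M_L$$

is monotone. Since $k\lambda\le\epsilon^{\alpha-1}/8$, we see from (2) and (4) that dropping the indicator changes $F_L(p)$ by $o(1)$ as $L\to\infty$.

The untruncated process $Z=\bigsqcup_ib_i(p)Z_i$ has parameter $n(p)\epsilon_L^{\alpha-1}/8$. Also $Z^\epsilon\subseteq w(p)\subseteq Z^{\tau\epsilon}$. By (b),

$$f_L(n(p),A)-o(1)\le F_L(p)\le f_L(n(p),\tau A).$$

So $\lim_LF_L$ is a monotone function lying between $f(n(p),A)$ and $f(n(p),\tau A)$. Letting $A\to\infty$ proves the claim.

*Step 5: Extracting a power.* Being nondecreasing, $f$ is differentiable at some $s_0>0$. For $y>0$, a change of variable gives

$$\int_0^\infty\big(f(s_0+\lambda y)-f(s_0)\big)\,\lambda^{-\beta-1}\,d\lambda=c'\,y^\beta.$$

The integral converges at $0$ because $\beta<1$, and at infinity by (5). The constant $c'$ is positive because $f$ is nondecreasing and unbounded.

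Substitute $y=\sum_x(p_x+\tau)^\alpha$, with $\tau>0$. For each $\lambda$, the integrand is a monotone function of $p$, by Step 4 applied to the constant $s_0^{1/\alpha}$ and the maps $\lambda^{1/\alpha}(p_x+\tau)$. Hence $\big(\sum_x(p_x+\tau)^\alpha\big)^\beta$ is monotone. Letting $\tau\to0$ shows that $W_\alpha$ is monotone. ■

*Proof of Theorem 3.2, part 1, "only if":* For $\alpha=2$, use part 2. For $\alpha>2$, Theorem 5.1 shows that $W_{\alpha'}$ is monotone whenever $2<\alpha'<\alpha$. Now let $\alpha'\to\alpha$. ■

The constant $K$ shows that allowing an additive loss changes nothing.

*Corollary 5.2:* Let $\preceq$ be compositional, let $0<r\le1$, and let $c\ge0$. If $H_\infty[\pi,Q]\ge rH_\infty[\pi,P]-c$ for all $P\preceq Q$ and all $\pi$, then $\rho(\preceq)\ge r$. In particular, a compositional order that loses at most $o(h)$ bits out of $h$ must equal composition refinement.

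*Proof:* The hypothesis rules out the conclusion of part 2, so $\rho(\preceq)\ge1/2$. If $r>1/2$, apply Theorem 5.1 with $K=2^c$, followed by soundness, and let $1-1/\alpha$ tend to $r$. A loss of $o(h)$ gives the hypothesis for every $r<1$, with $c$ depending on $r$. Then $\rho(\preceq)=1$, and part 1 applies with $\alpha=\infty$. ■

This strengthens the justification of composition refinement in [1]: *every* more permissive compositional order loses a constant fraction of the min-entropy of some arbitrarily strong secrets.

## VI. Exact Values of Retention

### A. The Rényi orders are tight

Extend each $F$ to nonzero nonnegative vectors by $\hat F(w)=|w|\,F(w/|w|)$, where $|w|=\sum_xw_x$. Then $F[J,C]$ is the sum of $\hat F$ over the nonzero columns of $JC$.

*Lemma 6.1:* Let $\mathcal F$ be a measure, let $2\le\alpha<\infty$, and let $c>0$. Suppose that for every $F\in\mathcal F$ and every nonzero segment $w(t)=(1-t)w(0)+tw(1)$ of nonnegative vectors, the function $\varphi(t)=\hat F(w(t))$ is $C^2$ on $(0,1)$ and satisfies

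$$\varphi''(t)\ge c\,t^{\alpha-2}\varphi''(t')\qquad\text{for }0<t\le t'\le1/2.\tag{6}$$

Then $\rho(\sqsubseteq_{\mathcal F})\le1-1/\alpha$.

*Proof:* Identify $\mathbb D\{0,1\}$ with $[0,1]$, and let $\langle t\rangle$ denote unit weight at $t$. For $0<\epsilon\le1/12$, put

$$\mu=\tfrac12\langle\epsilon\rangle+\tfrac12\langle3\epsilon\rangle+c\epsilon^\alpha\langle\tfrac38\rangle,\qquad\nu=\langle2\epsilon\rangle+c\epsilon^\alpha\big(\tfrac12\langle\tfrac14\rangle+\tfrac12\langle\tfrac12\rangle\big).$$

In the notation of Lemma 4.2, $b(\mu)=b(\nu)=:b$. Let $C=P_\mu$ and $D=P_\nu$. Given $J$, take $w(0)_x=J_{x0}/b_0$ and $w(1)_x=J_{x1}/b_1$. Taylor's theorem gives

$$F[J,C]-F[J,D]=\varphi(\mu)-\varphi(\nu)=\frac{\epsilon^2}2\varphi''(t)-\frac{c\epsilon^\alpha}{128}\varphi''(t')$$

for some $t\in[\epsilon,3\epsilon]$ and $t'\in[1/4,1/2]$. This is nonnegative by (6), so $C\sqsubseteq_{\mathcal F}D$.

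Suppose that $W_{\alpha'}$ were monotone for $\sqsubseteq_{\mathcal F}$, where $\alpha<\alpha'<\infty$. Substitute the distribution $(\frac12,\frac t2,\frac{1-t}{2N},\dots,\frac{1-t}{2N})$ and let $N\to\infty$. This shows that $\omega(t)=(1+t^{\alpha'})^{\beta'}$ is monotone, where $\beta'=1/(\alpha'-1)$. But

$$\omega''(t)=\alpha'\beta'\,t^{\alpha'-2}(1+t^{\alpha'})^{\beta'-2}\,(\alpha'-1+\beta't^{\alpha'}).$$

So $\omega(\mu)-\omega(\nu)=O(\epsilon^{\alpha'})-\Omega(\epsilon^\alpha)$, which is negative for small $\epsilon$. This is a contradiction. By part 1 of Theorem 3.2, $\rho(\sqsubseteq_{\mathcal F})<1-1/\alpha'$ for every $\alpha'>\alpha$. ■

*Proof of Theorem 3.2, part 3:* By soundness, it suffices to verify (6) for $W_\alpha$ with $\alpha$ finite. Let $q=\alpha/(\alpha-1)$, so that $\varphi=\|w\|_\alpha^q\,|w|^{1-q}$. Discard coordinates on which $w$ vanishes identically. Put $y=w(1)-w(0)$, $h_x=y_x/w_x$ and $\bar h=\sum_xy_x/|w|$. Taking moments with weights proportional to $w_x^\alpha$, differentiation gives

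$$\varphi''=q\,\varphi\cdot\big((\alpha-1)\operatorname{Var}h+(q-1)(\mathbb Eh-\bar h)^2\big).$$

Up to positive factors bounded above and below in terms of $\alpha$, this equals

$$\varphi\cdot\mathbb E(h-\bar h)^2=\|w\|_\alpha^{q-\alpha}\,|w|^{-1-q}\sum_xw_x^{\alpha-2}d_x^2,$$

where $d_x=y_x|w|-w_x\sum_{x'}y_{x'}$ does not depend on $t$. For $0<t\le t'\le1/2$ we have

$$t\,w_x(t')\le w_x(t)\le2\,w_x(t').\tag{7}$$

Since $q\le\alpha$, inequality (6) follows. ■

### B. Standard measures

Arimoto's conditional entropy of order $a>1$ [15] is a decreasing function of the expectation of $\|p\|_a$. We therefore take $\|\cdot\|_a$, on all $\mathcal X$, as its measure.

*Theorem 6.2:* The following Dalenius orders have exactly the stated retention.

| Measure | Retention |
|---|---|
| Shannon entropy | $1/2$ |
| Guessing entropy | $1/2$ |
| All $V_g$ with at most $k$ guesses, for fixed $k\ge2$ | $1/2$ |
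| Bayes vulnerability on secrets with at most $k$ values, for fixed $k\ge2$ | $1/2$ |
| Arimoto entropy of order $a\in(1,\infty)$ | $1-1/\max(a,2)$ |

*Proof:* Every retention in the table is at least $1/2$, by Corollary 4.4. The Shannon order is $\sqsubseteq_2$, which settles the first row.

*Arimoto entropy.* We have $V\le\|\cdot\|_a\le V^{1-1/a}$, so Jensen's inequality gives retention at least $1-1/a$. For the upper bound we verify (6) with $\alpha=\max(a,2)$. With $y$ as above,

$$\varphi''(t)=(a-1)\|w\|_a^{1-a}\min_\ell\sum_xw_x^{a-2}(y_x-\ell w_x)^2.$$

The minimizer $\ell$ at $t$ is an average of the ratios $y_x/w_x(t)$, each of which is at least $-1/(1-t)$. So $m=1+\ell(t'-t)\ge1/2$, and

$$y-\ell\,w(t)=m\big(y-(\ell/m)\,w(t')\big).$$

By (7), the weight $w_x(t)^{a-2}$ is at least $\frac12t^{\alpha-2}w_x(t')^{a-2}$, and $\|w(t)\|_a\le2\|w(t')\|_a$. Together these give (6).

*Boundedly many guesses.* Here we construct the channels explicitly. Let $n=2^b$ with $b\ge1$, let $\mathcal Y=\{1,\dots,N\}$, and let $t=1/(18k^2n)$.

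- Channel $C$ picks a length $m\in\{n,2n,4n,\dots,n^2\}$ with probability $m/(2n^2)$. It outputs a list of length $m$ with $y$ in a uniformly random position and independent uniform values elsewhere. With the remaining probability it outputs nothing.
- Channel $D$ outputs $y$ with probability $t$, and otherwise outputs a uniform value.

We first show that for every $S\subseteq\mathcal Y$ of density $\sigma\le1/2$, there is a function $T_S$ of the output of $C$ with

$$0\le T_S\le\sigma+1/k^2,\qquad\mathbb E[T_S\mid y]=(1-t)\sigma+t\,\mathbf 1_S(y).\tag{8}$$

The last expression is the probability that $D$ outputs a member of $S$.

Let $u=\max(1,\sigma n)$, and choose the length $m$ with $un\le m<2un$. Let $Z$ be binomial with parameters $m-1$ and $\sigma$. Its variance is at most $2u^2$. By Chebyshev's inequality, mass at least $3/4$ lies on at most $4\sqrt2\,u+1$ integers, so $\Pr(Z=j)\ge1/(9u)$ for some $j\ge0$.

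Let $T'$ indicate that the list has length $m$ and has more than $j$ entries in $S$. Then $\mathbb E[T'\mid y]=e_0+e_1\mathbf 1_S(y)$, where

$$e_1=\frac m{2n^2}\Pr(Z=j)\ge\frac1{18n},\qquad\frac{e_0}{e_1}=\frac{\Pr(Z>j)}{\Pr(Z=j)}\le9u\min(1,m\sigma)\le9\sigma n.$$

Put $T_S=(t/e_1)T'+(1-t)\sigma-te_0/e_1$. Its constant term lies in $[0,\sigma]$, and $t/e_1\le1/k^2$. This proves (8).

An optimal strategy against $D$ partitions its outputs into sets $S_1,\dots,S_k$, one for each guess. Let $S_1$ be the largest. Against $C$, make guess $i\ge2$ with probability $T_{S_i}$, and otherwise make guess 1. This is possible because

$$\sum_{i\ge2}T_{S_i}\le1-\frac1k+\frac{k-1}{k^2}\le1.$$

Given $y$, the two strategies produce the same distribution of guesses. Hence $V_g[J,D]\le V_g[J,C]$ for every $J$ and every $g$ with at most $k$ guesses.

Under the uniform prior, the Bayes vulnerability of $D$ is at least $t$. For $C$, the posterior after seeing a list is its empirical distribution, and the entries are distinct with probability tending to 1 as $N\to\infty$. So the Bayes vulnerability of $C$ tends to $(b+1)/(2n^2)$. The retention is therefore at most

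$$\frac{b+\log_2(18k^2)}{2b+1-\log_2(b+1)},$$

which tends to $1/2$ as $b\to\infty$.

The same channels settle the remaining two rows. Bayes vulnerability on at most $k$ values uses at most $k$ guesses. Guessing entropy is $\sum_ii\,p_{(i)}$, with the probabilities in decreasing order, and this equals $|\mathcal X|-\sum_{x<x'}\max(p_x,p_{x'})$. Each of these maxima is a $V_g$ with two guesses. ■

Thus the argument of [1] needs secrets of unbounded size. Preserving the min-entropy of every secret of up to a million bits guarantees the same fraction, over all secrets, as a Shannon comparison does.

### C. A single replacement rule

Let $\preceq_{C,D}$ be the smallest compositional order in which $C\preceq D$. It describes the developments that use "replace $C$ by $D$" any number of times, in any of our contexts, interleaved with ordinary refinements. Although these developments have unbounded size, their worst case is determined by one use of each channel.

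*Corollary 6.3:* If $C$ is not less noisy than $D$, then $\rho(\preceq_{C,D})=0$. Otherwise

$$\rho(\preceq_{C,D})=1-1/\alpha^*,\qquad\alpha^*=\max\{\alpha\in[2,\infty]:C\sqsubseteq_\alpha D\}.$$

For rational $C$ and $D$, the retention is computable to any precision.

*Proof:* Since $\sqsubseteq_\alpha$ is compositional, it contains $\preceq_{C,D}$ exactly when $C\sqsubseteq_\alpha D$. The formulas follow from Theorem 3.2.

For computability, delete zero columns, and let $d$ be the total number of columns of $C$ and $D$. Fix a finite $\alpha$. For a full-support $\psi$ and a nonnegative matrix $A$ with columns indexed by $\mathcal Y$, put

$$R_C(A,\psi)=\sum_z\Big(\frac{\sum_i(AC)_{iz}^\alpha}{(\psi C)_z}\Big)^{1/(\alpha-1)}.$$

If $J$ has marginal $\psi$ on $\mathcal Y$, then $W_\alpha[J,C]=R_C(J,\psi)$. We claim that $C\sqsubseteq_\alpha D$ if and only if $R_C(A,\psi)\ge R_D(A,\psi)$ for all $A$ and $\psi$.

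Sufficiency follows by continuity in $J$. For necessity, use homogeneity to scale $A$ so that its column sums are below $\psi$. Complete it to a correlation with marginal $\psi$ by adding $N$ equal rows. Their contribution vanishes as $N\to\infty$.

The inequality depends on $A$ only through $d$ sums of $\alpha$-th powers. By Carathéodory's theorem for cones, $d$ rescaled rows of $A$ reproduce those sums. For rational $\alpha$, the condition is then a first-order sentence about the reals, and so is decidable [21]. Bisection on $1-1/\alpha$ completes the proof. ■

*Example 6.1:* Return to the channels of Section I, and let the erasure probability of $C$ be $e$. It is known that $C\sqsubseteq_\circ D$ exactly when $e\le1/2$, and that $C$ is less noisy than $D$ exactly when $e\le3/4$ [8]. So the retention is $1$ for $e\le1/2$, lies in $[1/2,1)$ for $1/2<e\le3/4$, and is $0$ for $e>3/4$.

At $e=3/4$, a uniform prior $\pi$ gives $W_\alpha[\pi,C]=5/8$ for every $\alpha$. For $\alpha>2$ it gives

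$$W_\alpha[\pi,D]=W_\alpha(\tfrac14,\tfrac34)>W_2(\tfrac14,\tfrac34)=5/8.$$

Hence $\alpha^*=2$, and the retention is exactly $1/2$.

## VII. Related Work

The case $\alpha=\infty$ of Theorem 3.2 is known. McIver, Meinicke, and Morgan [5] identify refinement as the compositional closure of a test based on Bayes risk, and they show that it is also sound for Shannon entropy and guessing entropy. Bordenabe and Smith [1] obtain the corresponding result for Dalenius contexts, and Buscemi [10] proves it for classical and quantum channels. These results concern exact preservation of min-entropy. Our theorem covers every fraction, and it quantifies the reverse implication, from the other measures back to Bayes vulnerability.

The less noisy order is due to Körner and Marton [7]. Makur and Polyanskiy [9] characterize it by $\chi^2$-divergence, and Makur [22] gives an extension to nonlinear operator convex $f$-divergences. Our soundness bound at $\alpha=2$ follows quickly from [9] and the usual comparison between collision and guessing probabilities. Lemma 4.3 uses the familiar idea that a divergence is locally quadratic.

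Part 2 of Theorem 3.2 can also be derived from wiretap coding [12, Chapter 17], since secrecy capacity is positive when the eavesdropper's channel is not less noisy. The main new results here are the completeness theorem for $2<\alpha<\infty$ and the exact values of retention.

The quantity $-\log W_\alpha[\pi,P]$ belongs to the family of conditional entropies characterized by Rubboli, Haapasalo, and Tomamichel [13]. They compare joint distributions under conditional majorization, whereas our guarantee singles out one curve in their family as a test on channels. Hirche [14] studies Rényi versions of the more capable order, and suggests adding auxiliary variables. Comparison by problems with at most $k$ decisions goes back to Blackwell [6]; see also [20].

Theorem 5.1 was inspired by the theorems of Krivine [16] and of Maurey and Pisier [17], which find $\ell_p$ structure inside general normed spaces. We do not use those results, and our functions need not be norms. The scaling property of power-law Poisson processes is classical, and underlies the series representation of stable laws [18]. In Lemma 4.2, reusing a catalyst and then separating by Hahn–Banach follows a pattern from the theory of resource convertibility [19].

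## VIII. Conclusion

For compositional orders on finite channels, a positive min-entropy guarantee is always at least one half, and the most permissive order guaranteeing the fraction $1-1/\alpha$ is $\sqsubseteq_\alpha$. Once all correlations are considered, choosing a nontrivial measure other than Bayes vulnerability costs at most a factor of two in remaining min-entropy. For several standard measures it costs exactly that.

Two questions remain. Our completeness proof is nonconstructive, and it gives no bound on the size of a system that exhibits the worst loss. Also, Corollary 6.3 allows rewriting between replacements, so it gives only a lower bound on the fraction preserved when $n$ parallel copies of $C$ are replaced all at once. We do not know that fraction in general.
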